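# Which Files Should Share a Cache? Content Packing for Offloading in Heterogeneous Networks with Helper Idling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic content placement specifies how often each file is cached, but not which files are stored together. When helpers without users are idle, this choice, which we call the *packing*, changes the interference. We study it for given caching probabilities in a two-tier Poisson network with Rayleigh fading and no noise, without approximating the set of active helpers. Let $N_c$ be the cache size, and let $L$ be an explicit factor that is logarithmic in the power-weighted helper-to-macro density ratio. If $N_c\ge c_\varepsilon L^3$, the successful offloading probabilities of two packings differ by a factor of at most $(1+\varepsilon)N_c$. With dense helpers and highly skewed demand, the standard sampling method can lose a factor arbitrarily close to $N_c$. A linear program always gives a packing within a factor $50L$ of the best. For a fixed deployment, an explicit bundling rule is asymptotically optimal as the largest caching probability tends to zero.

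## I. Introduction

Helpers are base stations that have storage in place of backhaul, and they offload the macro tier by serving requests locally [1]. If they are deployed densely, many of them have no user at a given time and can be switched off.

Content placement determines which helpers these are. Suppose that half of the files are in heavy demand and the others are seldom requested. If every cache mixes the two kinds, all helpers transmit. If the two kinds are kept apart, many helpers stay silent, although each file is cached as often as before.

In [2], the hit probability was shown to depend only on the caching probabilities, and caches were filled by a method that coincides with Madow's systematic sampling [3]. In [4] and [5], Liu and Yang adopted this method in a heterogeneous network (HetNet) with helper idling. They approximated the active helpers by an independent thinning whose rate again depends only on the caching probabilities. Thinning approximations were also used for on-off small cells in [6], where the library is divided into file groups beforehand, and in [7]. In [8], the distribution of file combinations was optimized for multicasting, but all base stations are active there, and the combinations matter only through bandwidth sharing. Concentrating popular data so that other devices can sleep is a known technique for disk arrays [9]. To our knowledge, the effect of the packing on interference has been neither bounded nor optimized.

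In this paper, we fix the caching probabilities in the model of [4] and ask how much the packing matters and which packing is best. Our results differ from earlier work in three ways.

- We show that the worst-case gap between packings is asymptotically the cache size, provided that the cache size is large compared with $L^3$.
- We give a packing within a factor $50L$ of the best. For the policies of [4], systematic sampling is within a factor $100L$ of the *worst*.
- For small caching probabilities and a fixed deployment, we find the asymptotically optimal value and a packing that attains it. In this regime, the use of file groups assumed in [6] is thereby justified.

The main tools are Finner's inequality [10] and the method behind Janson's inequality [11], [12].

## II. System Model

Macro base stations (MBSs), helpers and users form independent Poisson point processes (PPPs) $\Phi_1,\Phi_2,\Phi_u$ with positive densities $\lambda_1,\lambda_2,\lambda_u$. We scale length so that $\lambda_2=1$ and write $\rho=\lambda_u/\lambda_2$. Each user independently requests file $f\in\{1,\dots,N_f\}$ with probability $p_f$, where $p_1\ge p_2\ge\dots>0$.

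The caching probabilities $q_f\in[0,1]$ are given and satisfy $\sum_fq_f=N_c$. Files with $q_f=0$ play no role and are omitted. A *packing* is a distribution $w$ on sets $S$ of $N_c$ files such that $w(f\in S)=q_f$ for every $f$. Each helper draws its cache independently from $w$.

The *systematic packing* $w_{\rm sys}$ of [2] lays intervals of lengths $q_1,q_2,\dots$ end to end on $[0,N_c)$. It selects the files whose intervals contain $u,u+1,\dots,u+N_c-1$, where $u$ is uniform on $[0,1)$.

MBSs can deliver every file. Among the nodes that can deliver its file, a user chooses the one maximizing $P_jB_jr^{-\alpha}$. Here $P_j$ and $B_j$ are the power and bias of tier $j$, $r$ is the distance, $\alpha>2$, $B_1\ge0$ and $B_2>0$. All MBSs transmit, and a helper transmits exactly when some user chooses it. Fading gains are independent with unit mean. They are exponential for helpers and gamma with shape $M_1\ge1$ for interfering MBSs. Noise is neglected.

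Let $s_f(w)$ be the probability that a typical user at the origin requesting $f$ chooses a helper and has signal-to-interference ratio above $\gamma_0$. The successful offloading probability is $P_{\rm off}(w)=\sum_fp_fs_f(w)$. Every multiplicative comparison below between values of $s_f$ therefore also holds for $P_{\rm off}$.

Define
$$\beta=\frac{\lambda_2}{\lambda_1}\Big(\frac{P_2}{P_1}\Big)^{2/\alpha},\qquad a=\frac{(B_1/B_2)^{2/\alpha}}{\beta},\qquad L=1+\max\{0,\ln\beta\}.$$
If $B_1=0$, so that users always prefer helpers, all results also hold with $L=5$.

For a serving helper at $y$, put $v=\pi|y|^2$ and
$$g_v(x)=\frac{\gamma_0|y|^\alpha}{\gamma_0|y|^\alpha+|x|^\alpha},\qquad 
\Psi_v=\prod_{x\in\Phi_1}\mathbf 1\Big\{\frac{P_1B_1}{|x|^\alpha}<\frac{P_2B_2}{|y|^\alpha}\Big\}\Big(1+\frac{\gamma_0P_1|y|^\alpha}{M_1P_2|x|^\alpha}\Big)^{-M_1}.$$
Then $\int g_v=\mathcal C_2v$ and $\mathbb E\Psi_v=e^{-\mathcal C_1v}$, where the constants are those of [4]:
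$$\mathcal C_2=\int_0^\infty\frac{\gamma_0\,dt}{\gamma_0+t^{\alpha/2}},\qquad 
\mathcal C_1=a+\frac1\beta\int_{a\beta}^\infty\Big[1-\Big(1+\frac{\gamma_0}{M_1t^{\alpha/2}}\Big)^{-M_1}\Big]dt.$$
Bernoulli's inequality gives $\mathcal C_2\le\beta\mathcal C_1$. We write $b_f=q_f+\mathcal C_1$.

A helper storing $f$ attracts on average
$$\ell_f=\rho p_f\int e^{-\pi(a+q_f)|z|^2}dz=\frac{\rho p_f}{a+q_f}$$
requests for it. We call $\ell(S)=\sum_{f\in S}\ell_f$ the *load* of the cache $S$.

## III. Optimal Packing

In this section, we consider the following problem.

*Problem 1:* Maximize $P_{\rm off}(w)$ over all packings with the given caching probabilities.

We first treat arbitrary caching probabilities and then the case where they are small.

### 1) General Case

The active probability used in [4] is a function of $\mathbb E_w\ell(S)$, which is the same for all packings. The next result shows that the relevant quantity is the truncated mean
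$$\mu(w)=\mathbb E_w\min\{1,\ell(S)\}.$$

**Proposition 1.** For every packing and every file,
$$\frac12\cdot\frac{q_f}{b_f+\mathcal C_2\mu(w)}\le s_f(w)\le25L\cdot\frac{q_f}{b_f+\mathcal C_2\mu(w)}.\tag{1}$$
Moreover,
$$\frac{q_f}{b_f+\mathcal C_2}\le s_f(w)\le\frac{q_f}{b_f}.\tag{2}$$

*Proof:* Given in Appendix A.

Although a packing has exponentially many parameters, $\mu$ can be minimized by a small linear program.

**Corollary 1.** Let $(\tau,\mathbf x)$ minimize $\tau+\sum_f\ell_f(q_f-x_f)$ subject to
$$0\le x_f\le\tau,\qquad0\le q_f-x_f\le1-\tau,\qquad\sum_fx_f=N_c\tau.$$
Let $w_{\rm LP}$ use systematic sampling with caching probabilities $x_f/\tau$ on a fraction $\tau$ of the helpers, and with $(q_f-x_f)/(1-\tau)$ on the others. Then $s_f(w)\le50L\,s_f(w_{\rm LP})$ for all $w$ and $f$.

**Corollary 2.** Suppose that the $q_f$ are all equal, or that $q_f=[c\sqrt{p_f}-d]_0^1$ with $c>0$, where the brackets denote truncation to $[0,1]$. Then $s_f(w_{\rm sys})\le100L\,s_f(w)$ for all $w$ and $f$.

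*Proof:* Both corollaries are proved in Appendix B.

Corollary 1 shows that one busy class and one quiet class of helpers suffice, up to the stated factor. Corollary 2 covers all the closed-form optimized policies of [4]. Systematic sampling gives all caches nearly equal loads, which leaves few helpers idle.

We next determine the largest possible gap.

**Proposition 2.**

(i) For all packings $w,w'$ and every file, $s_f(w')\le50LN_c\,s_f(w)$.

(ii) For each $\varepsilon>0$ there is $c_\varepsilon$, depending only on $\varepsilon$, such that $N_c\ge c_\varepsilon L^3$ implies
$$s_f(w')\le(1+\varepsilon)N_c\,s_f(w)\quad\text{for all }w,w',f.$$

(iii) Fix $N_c$, $\varepsilon>0$, $\gamma_0$, $\alpha$, $M_1$, and the powers and biases. There are densities, a Zipf popularity, equal caching probabilities and a packing $w'$ such that
$$P_{\rm off}(w')\ge(1-\varepsilon)N_c\,P_{\rm off}(w_{\rm sys}).$$

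*Proof:* Given in Appendix C.

Consequently, no formula that ignores the packing can be uniformly accurate to a factor smaller than $\sqrt{N_c}$. By (2), the gap is also at most $1+\beta$, so large gaps occur only when the helpers dominate the interference.

### 2) Small Caching Probabilities

Let $\bar q=\max_fq_f$ and $\epsilon=\sqrt{\bar q}$. The *bundled packing* $w_{\rm bun}$ is built as follows.

1. Put $f$ in class $i\ge0$ if $\bar q(1+\epsilon)^{-i-1}<q_f\le\bar q(1+\epsilon)^{-i}$.
2. List each class by decreasing popularity and cut it into consecutive bundles of $N_c$ files, leaving fewer than $N_c$ files over. The weight of a bundle is the smallest caching probability in its class.
3. Let $q_f'$ be $q_f$ minus the weight of its bundle, if it has one, and let $\nu=\sum_fq'_f/N_c$. While $\nu<\max_fq'_f$, dissolve the last bundle of some class and update these quantities.
4. A helper stores each bundle with probability equal to its weight. With the remaining probability $\nu$, it uses systematic sampling with caching probabilities $q'_f/\nu$.

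To state the optimal value, consider a network with a single file, helper density $q$ and user density $U$. Let $A_x(q,U)$ be the probability, given $\Phi_1$, that a helper added at $x$ is active. Define
$$\Lambda(x)=\frac1{N_c}\sum_kq_kA_x(q_k,N_c\rho p_k),\qquad 
V_f=q_f\int_0^\infty e^{-q_fv}\,\mathbb E\big[\Psi_ve^{-\int g_v\Lambda}\big]dv.$$

**Proposition 3.** For every packing $w$ and every file,
$$s_f(w)\le V_f+3\bar q\,\frac{q_f\mathcal C_2}{b_f^2},\qquad 
s_f(w_{\rm bun})\ge V_f-22\sqrt{\bar q}\,\frac{q_f\mathcal C_2}{b_f^2}.\tag{3}$$
In particular,
$$s_f(w)\le\big(1+25\beta(1+\beta)\sqrt{\bar q}\big)\,s_f(w_{\rm bun}).\tag{4}$$

*Proof:* Given in Appendix D.

For fixed $\beta$, bundling thus solves Problem 1 asymptotically as $\bar q\to0$. The same packing works for every file, user density, bias and threshold.

If $B_1=0$, the value has a simple form. Let $A(t)=1-\mathbb Ee^{-t|V|}$, where $|V|$ is the area of the typical Voronoi cell of a unit-density PPP. Then $\Lambda$ is constant, and
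$$V_f=\frac{q_f}{q_f+\mathcal C_1+\mathcal C_2\Lambda},\qquad\Lambda=\frac1{N_c}\sum_kq_kA(N_c\ell_k).\tag{5}$$

**Corollary 3.** Let $B_1=0$, $N_f=KN_c$ with $K$ an integer, $q_f=1/K$, and $p_f\propto f^{-\delta}$ with $0<\delta<1$. As $K,N_c\to\infty$ with the other parameters fixed,
$$K\max_wP_{\rm off}(w)\to\frac1{\mathcal C_1+\mathcal C_2\int_0^1A(\rho(1-\delta)x^{-\delta})\,dx},\qquad 
KP_{\rm off}(w_{\rm sys})\to\frac1{\mathcal C_1+\mathcal C_2A(\rho)}.$$
The first limit is strictly larger.

*Proof:* Given in Appendix E.

The packing therefore matters at ordinary Zipf exponents as well.

## IV. Numerical Results

We evaluate the limits in Corollary 3 with the usual fit $A(t)\approx1-(1+t/3.5)^{-3.5}$. The fit is used only here, and the figures are indicative rather than simulated.

For $\rho=1$ and $\delta=0.8$, the coefficient of $\mathcal C_2$ is about $0.585$ under systematic sampling and $0.358$ under bundling. With the densities, powers, antennas and path loss of [4], and with $B_1=0$, we have $\mathcal C_1/\mathcal C_2\approx0.98$. Bundling then raises the offloading probability by about 17%. The gain approaches about 64% as the macro interference vanishes.

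## V. Conclusion

We showed that with helper idling, caching probabilities determine the offloading probability only up to a factor that is asymptotically the cache size, when $N_c\gg L^3$. We gave a packing within a factor $50L$ of the optimum in general, and an asymptotically optimal one for small caching probabilities in a fixed deployment. The numerical constants have not been optimized, and the caching probabilities were held fixed throughout.

## Appendix A: Proof of Proposition 1

We use the Mecke formula and the Harris inequality, which says that two bounded decreasing functions of a PPP are nonnegatively correlated [13]. In all appendices, $b=b_f$ and $G=\mathcal C_2v$.

*Step 1: Representation.* Add a helper at $y$ to the network, and draw its cache $S_y$ from $w$ conditioned on containing $f$. Let $\mathcal V$ be the event that no other helper storing $f$ is closer to the origin, so that $\mathbb P(\mathcal V)=e^{-q_fv}$.

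After averaging over fading, the MBSs contribute the factor $\Psi_v$ to the success probability, and each active helper $x\ne y$ contributes $1-g_v(x)$. *Mark* each helper $x\neq y$ independently with probability $g_v(x)$. Let $\mathcal Q$ be the event that no user of $\Phi_u$ chooses a marked helper. The Mecke formula gives
$$s_f(w)=q_f\int_0^\infty J(v)\,dv,\qquad J(v)=\mathbb E[\mathbf 1_{\mathcal V}\Psi_v\mathbf 1_{\mathcal Q}].\tag{6}$$
Since $0\le\mathbf 1_{\mathcal V}\Psi_v\le1$ and its mean is $e^{-bv}$,
$$\mathbb P(\mathcal Q)-bv\le J(v)\le\min\{e^{-bv},\mathbb P(\mathcal Q)\}.\tag{7}$$
Given $\mathcal V$ and $\Phi_1$, there is no marked helper with probability at least $e^{-G}$. Hence $J\ge e^{-bv-G}$, and (2) follows.

A helper with cache $S$ is active with probability at most $\min\{1,\ell(S)\}$, since adding $y$ only takes users away from it. So $\mathbb P(\mathcal Q)\ge1-\mu G$. Integrating $(1-(b+\mathcal C_2\mu)v)^+$ gives the lower bound in (1).

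*Step 2: Cells are rarely small.* Let $R_k(x)$ consist of the points $z$ with $\pi(a+q_k)|z-x|^2\le1$ at which a helper at $x$ is preferred to all MBSs, to $y$, and to all unmarked helpers storing $k$. Put $\xi_k(x)=(a+q_k)|R_k(x)|\in[0,1]$.

For $t\le1$, take the half of the disc $\pi(a+q_k)|z-x|^2\le t$ that faces away from $y$. Each of its points lies outside $R_k(x)$ with probability at most $\pi(a+q_k)|z-x|^2$, whose average over the half-disc is $t/2$. By Markov's inequality, more than half of the half-disc is lost with probability at most $t$. Thus $\mathbb P(\xi_k(x)<t/4)\le t$, and
$$\mathbb Ee^{-u\xi_k(x)}\le\phi(u):=\min\{1,4/u\}.\tag{8}$$
The same argument applies if the marked helpers also compete.

For $T\ge1$ and $0<m\le T\mathcal C_2$, we claim that
$$\int_0^\infty\min\{e^{-bv},\phi(mv)\}\,dv\le\frac{8(L+\ln T)}m.\tag{9}$$
If $m\le4b$, the integral is at most $1/b\le4/m$. Otherwise, bound the integrand by $\min\{1,4/(mv),(bv)^{-2}\}$. Its integral is $\frac8m(1+\ln\frac m{4b})$, and $m/b\le T\beta$.

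*Step 3: The case $B_1=0$.* Complete the unmarked helpers storing $k$ to a homogeneous PPP of density $q_k$, which can only decrease $\xi=\xi_k(x)$. Let $0<u<1/8$ and $t=u^{2/3}$, and define $r$ by $\pi q_kr^2=t$. Only competitors within $2r$ of $x$ affect the disc of radius $r$. Apart from $y$, their number is Poisson with mean $4t$.

There are two or more with probability at most $8t^2$. If there are none, then $\xi\ge t/2>u$. Suppose there is one, at distance $d$ and at angle $\pi-\theta$ from the direction of $y$. Then $R_k(x)$ contains a half-disc of radius $d/2$, and also a sector of radius $r$ and angle $\theta$. So $\xi<u$ forces $\pi q_kd^2<8u$ and $\theta<2\pi u/t$. The mean number of such competitors is $16u^2/t$.

It follows that $\mathbb P(\xi<u)\le24u^{4/3}$, which is trivially true for $u\ge1/8$. We may therefore take $\phi(u)=\min\{1,4/u,29u^{-4/3}\}$ in (8). This function has integral below $35$, so (9) holds with $L=5$.

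*Step 4: A Janson-type bound.* Fix $T\ge1$ and put $\mu_T=\mathbb E_w\min\{1,\ell(S)/T\}$. Condition on the MBSs, on $S_y$ and on the unmarked helpers. The marked helpers $(x,S)$ and the users $(z,k)$ remain independent PPPs. Give each helper-user pair the weight
$$\kappa=\frac{\mathbf 1\{k\in S,\ z\in R_k(x)\}}{\max\{1,T\xi_k(x)\}\,\max\{1,\ell(S)/T\}},$$
and let $X$ be the total weight. The user in a pair of positive weight chooses some marked helper, so $\mathcal Q$ implies $X=0$.

The mean weight at a given user is at most $q_k/(a+q_k)\le1$. At a given helper it equals
$$\frac{\sum_{k\in S}(\ell_k/T)\min\{1,T\xi_k(x)\}}{\max\{1,\ell(S)/T\}}\le1.$$
Hence the conditional mean of $X$ is $M=\mu_TG\bar\zeta$, where $\bar\zeta$ is an average of the variables $\min\{1,T\xi_k(x)\}$ with deterministic weights.

Following [11], [12], let $\psi(t)$ be the conditional mean of $e^{-tX}$. Adding a given helper and a given user increases $X$ by an amount $Y$ that is increasing in the configuration and has mean at most $3$. The Mecke formula and the inequalities of Harris and Jensen give
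$$-\psi'(t)=\iint\kappa\,\mathbb Ee^{-t(X+Y)}\ge Me^{-3t}\psi(t),$$
where the integrals are against the two intensities. Therefore $\psi(\infty)\le e^{-M/3}$. Removing the conditioning and applying Jensen's inequality to $\bar\zeta$, we obtain
$$\mathbb P(\mathcal Q)\le\sup_{k,\,x\ne y}\mathbb E\exp\big(-\tfrac13\mu_TG\min\{1,T\xi_k(x)\}\big).\tag{10}$$

For $T=1$, this is at most $\phi(\mu G/3)$. By (6), (7) and (9), $\mathcal C_2\mu\,s_f\le24Lq_f$. Adding $bs_f\le q_f$ proves the upper bound in (1). ∎

## Appendix B: Proof of Corollaries 1 and 2

Given a packing $w$, set $\tau=w(\ell(S)\ge1)$ and $x_f=w(f\in S,\ \ell(S)\ge1)$. This point is feasible, and its objective value is $\mu(w)$. Conversely, in the packing built from a feasible point, bound $\min\{1,\ell(S)\}$ by $1$ on the first class of helpers and by $\ell(S)$ on the second. Its truncated mean is then at most the objective value. Thus $w_{\rm LP}$ minimizes $\mu$, and Corollary 1 follows from (1).

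For Corollary 2, the loads are nonincreasing if the $q_f$ are equal. In the other case, the cached files satisfy
$$\ell_f=\rho\max\Big\{\frac{p_f}{a+1},\ \frac{p_f}{a+c\sqrt{p_f}-d}\Big\},$$
which is convex in $\sqrt{p_f}$. In both cases, the files with $\ell_f>t$ form a prefix together with a suffix of the list. Their intervals make up one arc of the circle $\mathbb R/N_c\mathbb Z$. The number of them that $w_{\rm sys}$ selects therefore takes at most two adjacent values.

Integrating over $t\in[0,1]$ shows that $X=\sum_{f\in S}\min\{1,\ell_f\}$ varies by at most $1$ under $w_{\rm sys}$. Note that $\min\{1,X\}=\min\{1,\ell(S)\}$. Either $X\ge1$ always, so that $\mu(w_{\rm sys})=1$, or $X\le2$ always, so that $\mu(w_{\rm sys})\ge\mathbb EX/2$.

The mean $\mathbb EX$ is the same for all packings, and $\mu(w)\le\min\{1,\mathbb EX\}$. Hence $\mu(w_{\rm sys})\ge\mu(w)/2$, and (1) completes the proof. ∎

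## Appendix C: Proof of Proposition 2

Write $n=N_c$. Since a cache holds $n$ files, every packing satisfies
$$\sum_kq_k\min\{\ell_k,1/n\}\le\mu\le\sum_kq_k\min\{\ell_k,1\}.\tag{11}$$
Thus $\mu(w)\le n\mu(w')$, and (i) follows from (1).

*A bound for heavily loaded caches.* Suppose that $T\ge1$ and $\tau=w'(\ell(S)\ge T)>0$. A helper with $\ell(S)\ge T$ is idle with probability at most
$$\mathbb E\exp\Big(-\sum_{k\in S}\ell_k\xi_k(x)\Big)\le4/T,$$
by Jensen's inequality and (8) with all helpers competing. On $\mathcal Q$, either no such helper is marked or a marked one is idle. Using also (10) and $\mu_T\ge\tau$, we have the two bounds
$$\mathbb P(\mathcal Q)\le e^{-\tau G}+\frac{4\tau G}T,\qquad\mathbb P(\mathcal Q)\le e^{-\tau G/3}+\phi(T\tau G/3).$$
Apply the first for $\tau G\le T^{1/3}$ and the second elsewhere. By (7) and (9),
$$s_f(w')\le\frac{q_f}{\mathcal C_2\tau}\Big[1+2T^{-1/3}+3e^{-T^{1/3}/3}+\frac{24(L+\ln T)}T\Big].\tag{12}$$

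*Proof of (ii).* Fix a small $\eta\in(0,1)$. Take $T=c(\eta)L$, with $c(\eta)$ so large that the bracket in (12) is at most $1+\eta$ for all $L\ge1$. Put $h=\eta/(100L)$ and assume
$$n\ge\frac{25LT}{\eta h}=\frac{2500\,c(\eta)}{\eta^2}L^3.$$
In particular, $nh\ge1$. Call file $k$ *hot* if $\ell_k\ge h$ and *cold* otherwise. Set
$$\sigma=\sum_{\rm hot}q_k,\qquad H=\mathcal C_2\sigma,\qquad D=b+\mathcal C_2\sum_{\rm cold}q_k\ell_k.$$

Under $w$, no marked helper stores a hot file with probability at least $e^{-Hv}$. The mean number of cold requests at marked helpers is at most $(D-b)v$. By (7),
$$J(v)\ge e^{-Hv}-Dv.\tag{13}$$

Suppose first that $D\ge\eta H$. Then (13) gives
$$s_f(w)\ge\frac{q_f}{2(D+H)}\ge\frac{\eta q_f}{4D}.$$
By (11), $b+\mathcal C_2\mu(w')\ge D/(nh)$. So (1) gives $s_f(w')\le25Lnhq_f/D=n\eta q_f/(4D)$, and the ratio is at most $n$.

Now suppose that $D<\eta H$. Integrating (13) up to $v=\ln(1/\eta)/H$ gives
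$$s_f(w)\ge\frac{q_f}H\Big(1-\eta-\frac\eta2\ln^2\eta\Big).$$
A cache with $\ell(S)<T$ contains at most $\ell(S)/h\le T\min\{1,\ell(S)\}/h$ hot files, and any cache contains at most $n$. Therefore $\sigma\le n\tau+T\mu(w')/h$, and one of the following holds.

- We have $\mu(w')\ge\eta h\sigma/T$. Then (1) gives $s_f(w')\le25LTq_f/(\eta hH)\le nq_f/H$.
- We have $\tau\ge(1-\eta)\sigma/n$. Then (12) gives $s_f(w')\le\frac{1+\eta}{1-\eta}\,nq_f/H$.

Choosing $\eta$ small in terms of $\varepsilon$ proves (ii).

*Proof of (iii).* Let $K$ be a multiple of $n$ with $K\ge2$. We may assume $n\ge2$. Take $N_f=nK$ and $q_f=1/K$, and let $w'$ be uniform on the $K$ blocks of $n$ consecutive files. Let the Zipf exponent tend to infinity, with $\rho$ chosen so that $\ell_K\ell_{K+1}=1$.

Then $\ell_k\to\infty$ for $k\le K$, and $\ell_k\to0$ for $k>K$. Except with probability at most $G(4/\ell_K+n\ell_{K+1})\to0$, the active marked helpers are exactly the marked helpers storing one of the first $K$ files.

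Under $w_{\rm sys}$, every helper stores such a file. Under $w'$, only a fraction $1/n$ do. Dominated convergence in (6) gives, for every $f$,
$$\lim s_f(w_{\rm sys})\le\frac{q_f}{\mathcal C_2},\qquad\lim s_f(w')\ge\frac{q_f}{b+\mathcal C_2/n}.$$
Finally, $b=1/K+\mathcal C_1$ is arbitrarily small when $K$ is large and $\lambda_1$ is small. ∎

## Appendix D: Proof of Proposition 3

Put $X=\int g_v\Lambda$. We show that $\mathbb P(\mathcal Q\mid\mathcal V,\Phi_1)$ is at most $e^{-X}+3\bar qG$ for every packing, and at least $e^{-X}-22\epsilon G$ for $w_{\rm bun}$. Since $\int_0^\infty e^{-bv}G\,dv=\mathcal C_2/b^2$, this gives (3) through (6). Inequality (4) then follows from (2) and $\mathcal C_2/b\le\beta$.

We will use the elementary inequality
$$u^\theta\le u+1-\theta\qquad(0\le u,\theta\le1).\tag{14}$$

*Upper bound.* Condition on $\mathcal V$, $\Phi_1$ and $S_y$. The helpers with different caches, together with their marks, form independent PPPs. Given these processes, $\mathcal Q$ has probability $\prod_kZ_k$. Here $Z_k=e^{-\rho p_kW_k}$, and $W_k$ is the area from which requests for $k$ go to marked helpers.

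Finner's inequality [10] concerns nonnegative functions $Z_k$ of independent random elements. It states that if each element enters at most $n$ of the functions, then
$$\mathbb E\prod_kZ_k\le\prod_k(\mathbb EZ_k^n)^{1/n}.$$
The process of helpers with cache $S$ enters only those $Z_k$ with $k\in S$, so we may take $n=N_c$. Moreover, $\mathbb EZ_k^{N_c}$ is the probability that no marked helper is active when $k$ is the only file and the user density is $N_c\rho p_k$.

For $k\in S_y$, bound this probability by $1$. For $k\notin S_y$, the helpers storing $k$ have intensity between $q_k-\theta_k$ and $q_k$, where $\theta_k=w(f,k\in S)$. Removing competitors can only enlarge a cell. So the probability that exactly one of these helpers is marked, and that it is active, is at least
$$e^{-\bar qG}(q_k-\theta_k)\int g_v(x)A_x(q_k,N_c\rho p_k)\,dx.$$
Now use $1-t\le e^{-t}$, $\sum_k\theta_k=N_cq_f$ and $\sum_{k\in S_y}q_k\le N_c\bar q$. The conditional probability of $\mathcal Q$ is at most
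$$\exp\big(-e^{-\bar qG}(X-2\bar qG)^+\big)\le e^{-X}+3\bar qG,$$
where the last step uses (14).

*Validity of the construction.* The upper endpoints of the classes sum to $\bar q(1+\epsilon)/\epsilon\le2\epsilon$. Initially, the leftover files thus contribute at most $2\epsilon$ to $\nu$, and the bundled files contribute at most $\epsilon$.

A bundle is dissolved only when $\nu<\bar q$, and this increases $\nu$ by at most $\bar q$. If no bundle remains, then $\nu=1$. The procedure therefore stops with $\max_kq'_k\le\nu\le3\epsilon$, and $w_{\rm bun}$ is a packing.

*Lower bound.* We may assume $\bar qG<1$, since otherwise the claim is trivial. Call a helper *exceptional* if it uses the residual sampling, stores the first bundle of a class, or stores the bundle containing $f$. These helpers have density at most $3\epsilon+2\epsilon+\bar q\le6\epsilon$. One of them is marked with probability at most $6\epsilon G$.

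Delete $y$ and all exceptional helpers, which can only add users to the remaining helpers. Given $\Phi_1$, the remaining bundles form independent single-file networks that are unaffected by $\mathcal V$. If bundle $j$ has weight $\omega_j$ and total user density $U_j$, its mean number of active marked helpers is
$$m_j=\omega_j\int g_v(x)A_x(\omega_j,U_j)\,dx\le\bar qG.$$
Hence
$$\mathbb P(\mathcal Q\mid\mathcal V,\Phi_1)\ge\prod_j(1-m_j)-6\epsilon G.\tag{15}$$

We claim that for $\omega\le q\le(1+\epsilon)\omega$,
$$A_x(\omega,U)\le A_x(q,U)+15\epsilon.\tag{16}$$
At density $\omega$, divide the plane around $x$ into six sectors of angle $\pi/3$. Let $r$ be the largest of the six nearest-helper distances. Every user of $x$ lies within distance $r$ of it, and $\mathbb E[\omega\pi r^2]=6\sum_{i=1}^61/i<15$. If $x$ is active, pick one of its users. An additional PPP of density $q-\omega$ takes that user away with probability at most $\epsilon\omega\pi r^2$. This proves (16).

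Each remaining bundle $j$ has a predecessor in its class. Every file $k$ of the predecessor satisfies $U_j\le N_c\rho p_k$ and $\omega_j\le q_k\le(1+\epsilon)\omega_j$. Summing over these files and using (16),
$$\omega_jA_x(\omega_j,U_j)\le\frac1{N_c}\sum_kq_k\big[A_x(q_k,N_c\rho p_k)+15\epsilon\big].$$
Distinct bundles have distinct predecessors, so $\sum_jm_j\le X+15\epsilon G$.

With $\theta=1-\bar qG$, we have $1-m_j\ge e^{-m_j/\theta}$. By (14),
$$\prod_j(1-m_j)\ge e^{-\sum_jm_j}-\bar qG\ge e^{-X}-16\epsilon G.$$
Substituting into (15) completes the proof. ∎

## Appendix E: Proof of Corollary 3

By (3) and (5), $K\max_wP_{\rm off}(w)=(\mathcal C_1+\mathcal C_2\Lambda)^{-1}+o(1)$, where $\Lambda=N_f^{-1}\sum_fA(\rho N_fp_f)$. Since $N_fp_{\lceil xN_f\rceil}\to(1-\delta)x^{-\delta}$, bounded convergence gives the first limit.

The systematic packing stores one residue class of files modulo $K$. Merging each class into a single file gives an equivalent network with cache size $1$, whose packing is unique. Thus (3) and (5) apply to it with $\Lambda=K^{-1}\sum_jA(\rho K\tilde p_j)$, where $\tilde p_j$ is the popularity of class $j$.

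Since $p_f$ is decreasing, $K\tilde p_j\ge\sum_{f\ge K}p_f\to1$. Concavity of $A$ gives $\Lambda\le A(\rho)$, so $\Lambda\to A(\rho)$. The strict inequality between the limits follows from the strict concavity of $A$ and $\int_0^1(1-\delta)x^{-\delta}dx=1$. ∎
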